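\documentclass[10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\spike}[1]{\langle #1\rangle}
\newcommand{\algrule}{\par\noindent\rule{\columnwidth}{1pt}\par\noindent}

\begin{document}

\title{The Exact Critical Window for Dynamic Provisioning of
Heterogeneous Fixed-Power Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A data center saves energy by switching off servers that it does not need,
and a workload forecast helps it decide when. For identical servers, Lu and
Chen showed that a forecast covering one break-even interval, the
\emph{critical window}, is as good as knowing the entire future. We determine
how far this extends when the servers differ. Time is continuous, a running
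server draws a fixed power, and load moves freely between servers. We prove
that a finite critical window exists if and only if the servers can be
numbered so that capacities never increase, powers $P_j$ and wear costs
$\beta_j$ never decrease, and equal powers come with equal wear costs. Its
length is then exactly the largest slope
$(\beta_j-\beta_{j-1})/(P_j-P_{j-1})$, where $P_0=\beta_0=0$. This can exceed
every server's break-even interval by an arbitrary factor. For every other
fixed fleet, the best competitive ratio with a window of length $w$ is
$1+\Theta(1/w)$ as $w\to\infty$. The lower bounds hold for randomized
algorithms. Finally, when capacities are equal and powers and wear costs are
ordered alike, we attain without any forecast the optimal deterministic and
randomized ratios $2$ and $e/(e-1)$. The best earlier guarantee that we know
for such fleets is $2d$, where $d$ is the number of server types.
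\end{abstract}

\section{Introduction}

An idle server draws a large part of its peak power, while switching it off
and on again causes wear. Dynamic provisioning balances these two costs as
the workload changes. The right balance depends on the future, so the value
of a workload forecast is a basic issue.

For identical servers it is well understood. Lin \emph{et al.}~\cite{lin}
gave a $3$-competitive algorithm for convex operating costs. Lu and
Chen~\cite{lu} studied servers with fixed power $P$ and wear cost $\beta$.
Given a forecast for the next $\alpha\beta/P$ time units, $0\le\alpha\le1$,
their deterministic and randomized algorithms have ratios $2-\alpha$ and
$e/(e-1+\alpha)$. Their central conclusion is that there is a
\emph{critical window}: once the forecast reaches $\beta/P$, an online
algorithm is exactly optimal. Tu \emph{et al.}~\cite{tu} extended this to
time-varying prices. Some restriction on the costs is needed, since finite
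windows do not improve the worst-case ratio for arbitrary convex
costs~\cite{aq18}.

Real fleets contain several kinds of server. For fixed powers and equal
capacities, Albers~\cite{albers} solved the offline problem by minimum-cost
flow. Albers and Quedenfeld~\cite{aq21a,aq21b} showed that, without a
forecast, the optimal deterministic ratio for the worst fleets with $d$ types
is $2d$. Lin \emph{et al.}~\cite{afhc} obtained the ratio $1+O(1/w)$ for
fractional provisioning with a window of length $w$. These results do not say
whether a given fleet has a critical window. This leaves two questions:
\begin{itemize}
\item Which fleets have a finite critical window, and how long is it?
\item What is lost when the forecast is shorter, or when no finite window
exists?
\end{itemize}

In operations research, a window that suffices for an optimal decision is
called a forecast horizon~\cite{chand}. It is a familiar theme there that
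ties between long-run plans can prevent such a horizon from existing, and
abstract criteria for individual instances are known~\cite{lortz}. We seek
one window that works for all workloads, expressed in terms of the hardware.

A natural guess is that the longest break-even interval of any server will
do. It does not. For fixed-power servers, continuous time and freely movable
load, we make the following contributions:
\begin{itemize}
\item We compute the critical window of every fleet
(Theorem~\ref{thm:main}). Call a fleet \emph{ordered} if, of any two servers,
one is at least as good as the other in capacity, in power and in wear cost.
The window of an ordered fleet is the largest slope $W$ of wear cost against
power. It is infinite if that slope is infinite or the fleet is not ordered.
\item We find the order of the loss for each fixed fleet. Without a finite
window, the best ratio is $1+\Theta(1/w)$ as $w\to\infty$. With a finite
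window $W$ and a forecast of length $\alpha W$, it is $1+\Theta(1-\alpha)$ as
$\alpha\uparrow1$. Both lower bounds allow randomization.
\item For ordered fleets with equal capacities, we show that the servers can
still solve one ski-rental problem each, provided that they measure idleness
with suitable clocks. This gives the optimal ratios $2$ and $e/(e-1)$ without
a forecast (Theorem~\ref{thm:zero}).
\end{itemize}

Section~\ref{sec:model} sets up the problem. Section~\ref{sec:offline}
describes optimal solutions for ordered fleets and shows that a window of
length $W$ suffices. Section~\ref{sec:lower} gives the lower bounds and the
main theorem. Section~\ref{sec:zero} treats provisioning without a forecast,
and Section~\ref{sec:end} concludes. Proofs are in the appendix.

\section{Problem Formulation}\label{sec:model}

\subsection{Settings and Models}

A \emph{fleet} is a set $\NN=\{1,\dots,N\}$ of servers. Server $i$ has
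capacity $c_i>0$ and consumes $P_i>0$ per unit time while on. Each time it is
turned on it incurs the wear cost $\beta_i>0$, which includes the cost of
turning it off later. For $A\subseteq\NN$, let $c(A)$, $P(A)$ and $\beta(A)$
be the corresponding sums. We call $A$ a \emph{cover} of $y$ if $c(A)\ge y$.
Put
\[
C=c(\NN),\quad \Delta=\max_i \beta_i/P_i,\quad \beta_{\min}=\min_i\beta_i .
\]

A \emph{workload} is a step function $a:[0,T)\to[0,C]$, taken to be zero at
all other times. Step functions are right-continuous and have finitely many
pieces. A \emph{schedule} is a step function $A(t)\subseteq\NN$ such that
$A(t)$ covers $a(t)$. All servers are off before time $0$.

\subsection{Problem Formulation}

The cost of a schedule is
\[
\int_0^T P(A(t))\,dt+\sum_{0\le t<T}\beta\bigl(A(t)\setminus A(t^-)\bigr),
\]
and $\OPT(a)$ is the least cost. An online algorithm with window $w\ge0$
knows the fleet and chooses $A(t)$ from the workload on $[0,t+w]$. It is
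$R$-competitive if its expected cost on every fixed workload is at most
$R\cdot\OPT(a)$ plus a constant independent of $a$. Let $R(w)$ be the infimum
of such $R$ over randomized algorithms. The \emph{critical window} is the
infimum of the $w$ with $R(w)=1$, and is $\infty$ if there are none. None of
our algorithms needs the additive constant.

We write a workload as a word $(a_1,t_1)\cdots(a_n,t_n)$ of loads and
durations, and write $\bar a$ for its reversal. On each piece, a schedule may
as well keep the set of least power that it uses there. Hence
\begin{equation}\label{eq:discrete}
\OPT(a)=\min\sum_{r=1}^n\bigl[t_rP(A_r)+\beta(A_r\setminus A_{r-1})\bigr],
\end{equation}
where $A_0=\emptyset$ and $A_r$ covers $a_r$. This is continuous in the
durations, and we also use it when some are zero. The piece
$\spike{h}=(h,0)$ is a \emph{spike}, the limit of short bursts of height $h$.

Two elementary facts are used throughout. First, $\OPT(\bar a)=\OPT(a)$.
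Second, a server $i$ that is on at the end of an interval of length $\Delta$
has cost at least $\beta_i$ during that interval. So an optimal schedule may
switch everything off whenever the load is zero for time at least $\Delta$,
and
\begin{equation}\label{eq:add}
\OPT\bigl(u\,(0,\Delta)\,v\bigr)=\OPT(u)+\OPT(v).
\end{equation}

\textbf{Remarks}: (i) Moving load between servers is free, as in the fluid
model of~\cite{lu} and in~\cite{albers,aq21a,aq21b}. (ii) Our upper bounds
carry over to slotted time when the current slot's load is known. One
simulates the algorithm through the slot and uses its set of least power.
Our lower bounds use short bursts and are stated for continuous time.

\section{Optimal Solution for Ordered Fleets}\label{sec:offline}

\subsection{Ordered Fleets and Gaps}

A fleet is \emph{ordered} if its servers can be numbered so that
\[
c_1\ge\dots\ge c_N,\quad P_1\le\dots\le P_N,\quad \beta_1\le\dots\le\beta_N .
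\]
The numbering is unique up to identical servers. With $P_0=\beta_0=0$, define
\begin{equation}\label{eq:W}
W=\max_{1\le j\le N}\frac{\beta_j-\beta_{j-1}}{P_j-P_{j-1}},
\end{equation}
where $0/0=0$ and $x/0=\infty$ for $x>0$. For a fleet that is not ordered,
define $W=\infty$. Summing increments gives $\beta_j\le WP_j$, so
$W\ge\Delta$.

For the rest of this section the fleet is ordered. Let $S_j=\{1,\dots,j\}$
and $C_j=c(S_j)$, with $C_0=0$. A \emph{$j$-gap} of a workload is a maximal
interval on which the load is at most $C_{j-1}$. Each $(j-1)$-gap lies in a
$j$-gap.

\subsection{Structure of Optimal Solution}

Let $f\le C_j$ be a step function on an interval $I$; negative values are
allowed. Let $K_j(f)$ be the least cost of serving $f$ with the servers in
$S_j$, when all of them are on just before $I$ and must be on again at its
end. Put $K_0=0$. Clearly $K_j$ is monotone in $f$. Whenever $f>C_{j-1}$, all
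of $S_j$ must be on, because $c_j$ is its smallest capacity. Therefore
\begin{equation}\label{eq:split}
K_j(f)=P(S_j)\,\bigl|\{f>C_{j-1}\}\bigr|+\sum_{J}K_j(f|_J),
\end{equation}
where $J$ ranges over the $j$-gaps of $f$. If $\hat a$ is obtained by padding
both ends of $a$ with zero load for time at least $\Delta$, then the argument
for \eqref{eq:add} gives
\begin{equation}\label{eq:pad}
K_N(\hat a)=\OPT(a)+\beta(\NN).
\end{equation}

Within a gap, the worst server can be kept off throughout or on throughout.

\begin{lem}\label{lem:all}
If $f\le C_{j-1}$ on $I$, then
\[
K_j(f)=\min\bigl\{\beta_j+K_{j-1}(f),\ P_j|I|+K_{j-1}(f-c_j)\bigr\}.
\]
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{apx:all}.
\end{IEEEproof}

The better choice generally depends on everything that happens inside the
gap. In a long enough gap it does not.

\begin{lem}\label{lem:long}
If $f\le C_{j-1}$ on $I$ and $|I|\ge W$, then $K_j(f)=\beta_j+K_{j-1}(f)$.
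\end{lem}
\begin{IEEEproof}
See Appendix~\ref{apx:long}.
\end{IEEEproof}

\subsection{Intuitions and Observations}

Take two servers of capacity one, and let the load fall from $2$ to $1$ for
time $D$. Switching off server $i$ saves $P_iD-\beta_i$. The break-even
intervals tell us \emph{whether} to switch a server off. We must also decide
\emph{which} one, and that answer changes at
$D=(\beta_2-\beta_1)/(P_2-P_1)$.

For example, servers with $(P,\beta)=(1,6)$ and $(1.01,6.6)$ both break even
in less than $7$ time units, but $W=60$. Lowering the second power to $1$
makes $W$ infinite.

\subsection{An Optimal Algorithm with Window $W$}

Suppose $W<\infty$. Call a gap \emph{long} if its length is at least $W$, and
\emph{short} otherwise. The unbounded gaps at both ends of the workload are
long.

\algrule
\textbf{Algorithm GAP:} At time $t$, let $j$ be the largest index such that
$t$ is not in a long $j$-gap.
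\begin{itemize}
\item If there is no such index, keep every server off.
\item If $a(t)>C_{j-1}$, run exactly the servers in $S_j$.
\item Otherwise $t$ lies in a short $j$-gap $J$. Follow a schedule attaining
$K_j(a|_J)$, chosen at the start of $J$.
\end{itemize}
\algrule

\begin{thm}\label{thm:gap}
If $W<\infty$, then \textbf{GAP} is an online algorithm with window $W$, and
its cost is $\OPT(a)$ on every workload. For $0<\alpha\le1$, running
\textbf{GAP} with wear costs $\alpha\beta_i$ requires only the window
$\alpha W$ and is $1/\alpha$-competitive.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{apx:gap}.
\end{IEEEproof}

\section{Lower Bounds with Future Workload Information}\label{sec:lower}

\subsection{Coupling between Past and Future}

Consider any fleet. For workloads $u,u',M$ with $\bar M=M$, define the
\emph{coupling}
\begin{align*}
X(u,M,u')={}&2\,\OPT(uM\bar u')\\
&-\OPT(uM\bar u)-\OPT(u'M\bar u').
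\end{align*}
It would vanish if the contributions of the parts before and after $M$ simply
added up. The next lemma turns this offline quantity into an online lower
bound.

\begin{lem}\label{lem:couple}
Suppose $M$ has length at least $w$, the three workloads above have length at
most $L$, and $X=X(u,M,u')>0$. Then
\[
R(w)\ge1+\frac{X}{2^{N+2}\bigl[\beta(\NN)+P(\NN)(L+\Delta)\bigr]} .
\]
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{apx:couple}.
\end{IEEEproof}

Say that a fleet has \emph{long memory} if there are workloads $u,u'$,
constants $\gamma,D>0$, and workloads $M_n=\bar M_n$ of length $nD$, such
that $X(u,M_n,u')\ge\gamma$ for all $n\ge1$. By Lemma~\ref{lem:couple}, such
a fleet has $R(w)\ge1+\kappa/(1+w)$ for some $\kappa>0$ and all $w\ge0$.

\subsection{Ordered Fleets}

For an ordered fleet, a single dip in the load is enough.

\begin{prop}\label{prop:ordered}
Let the fleet be ordered, $1\le j\le N$ and $D\ge0$. Put $\ell=C_j-c_{j-1}$
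if $j\ge2$, and $\ell=0$ if $j=1$. For $u$ empty, $M=(\ell,D)$ and
$u'=\spike{C_j}$,
\[
X(u,M,u')\ge(\beta_j-\beta_{j-1})-D(P_j-P_{j-1}).
\]
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{apx:ordered}.
\end{IEEEproof}

\subsection{Fleets That Are Not Ordered}

Consider unit servers with $(P,\beta)=(1,4)$ and $(2,1)$, and one unit spike
per time unit. Leaving the first server on costs $1$ per spike. So does
cycling the second. The tie can last indefinitely, but changing plans costs
money, so the distant future matters.

In a general fleet, other servers may mask an offending pair, and different
subsets may tie in capacity, power or wear. We deal with this in two steps.
Let $p(y)$ and $b(y)$ be the least power and the least wear cost of a cover
of $y$. Call a cover of $y$ \emph{lean} if its power is $p(y)$.

Fix $0\le\ell<h\le C$. A \emph{pulse train} is a workload
\[
\spike{h}(\ell,D_1)\spike{h}\cdots(\ell,D_n)\spike{h}.
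\]
A \emph{completion} of a cover $A$ of $\ell$ is a set of least wear cost
among the covers of $h$ that contain $A$. Let $\phi(A)$ be that cost.
Alternating between $A$ and a completion costs
\[
q_D(A)=D\,P(A)+\phi(A)-\beta(A)
\]
per period of length $D$. Let $q_D$ be the minimum over covers $A$ of $\ell$,
and call the minimizers \emph{$D$-best}.

\begin{lem}\label{lem:phi}
Suppose the fleet does not have long memory, and let $0\le\ell<h\le C$. Then
every lean cover of $h$ has wear cost $b(h)$. Moreover, for every $D>0$,
every $D$-best set $A$ has $\phi(A)=b(h)$.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{apx:phi}.
\end{IEEEproof}

Thus minimizing power also minimizes wear. The second step shows that lean
covers can be grown one server at a time, which forces the ordering.

\begin{prop}\label{prop:unordered}
Every fleet that is not ordered has long memory.
\end{prop}
\begin{IEEEproof}
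See Appendix~\ref{apx:unordered}.
\end{IEEEproof}

\subsection{The Critical Window of Every Fleet}

\begin{thm}\label{thm:main}
For every fleet and every finite $w\ge0$, we have $R(w)=1$ if and only if
$w\ge W$. More precisely, there is a constant $\kappa>0$, depending only on
the fleet, such that the following hold.
\begin{enumerate}
\item If $W<\infty$ and $0<\alpha\le1$, then
\[
1+\kappa(1-\alpha)\le R(\alpha W)\le1/\alpha .
\]
\item If $W=\infty$ and $w\ge2\Delta$, then
\[
1+\frac{\kappa}{1+w}\le R(w)\le
1+\frac{\beta(\NN)}{\beta_{\min}\lfloor w/(2\Delta)\rfloor}.
\]
\end{enumerate}
Both upper bounds are achieved by deterministic algorithms.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{apx:main}.
\end{IEEEproof}

\textbf{Remarks}: (i) For identical servers, \eqref{eq:W} is the window
$\beta/P$ of~\cite{lu}. If $N\ge2$, an arbitrarily small change in one wear
cost makes it infinite. (ii) Randomization never shortens the critical
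window. (iii) The last upper bound comes from planning in blocks, a standard
device; compare~\cite{afhc}. What is new is that its order is best possible
for \emph{every} fleet with $W=\infty$. (iv) We have not optimized $\kappa$,
and our value is exponentially small in $N$.

\section{Online Provisioning without Future Workload
Information}\label{sec:zero}

In this section the fleet is ordered and all capacities equal one. We allow
$W=\infty$. Rounding the load up, we assume that it is an integer. An
$\ell$-gap is then a maximal interval on which $a<\ell$. Its \emph{children}
are the $(\ell-1)$-gaps inside it, and a $1$-gap has none. Gaps at different
levels are regarded as distinct even if they are the same interval.

\subsection{Clocks}

An idle server can be useful, because it lets a cheaper server switch off.
Its clock should count its energy minus this benefit. For an $\ell$-gap $I$,
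define $\theta_1(I)=P_1|I|$ and, for $2\le j\le\ell$,
\begin{align}
\theta_j(I)={}&\min\{\theta_{j-1}(I),\beta_{j-1}\}+(P_j-P_{j-1})|I|\nonumber\\
&+\sum_J d_{j-1}(J).\label{eq:clock}
\end{align}
Here $d_j=(\theta_j-\beta_j)^+$, and sums over $J$ run over the children of
$I$. For $0\le j\le\ell$, let
\[
V_j(I)=P(S_j)|I|-K_j\bigl((a-\ell+j)|_I\bigr).
\]
This is the most that $S_j$ can save in $I$ while $\ell-j$ other servers stay
on.

\begin{lem}\label{lem:clock}
For every $\ell$-gap $I$ and $1\le j\le\ell$,
\begin{align}
V_j(I)&=V_{j-1}(I)+d_j(I)\label{eq:V1}\\
&=P_j|I|+\sum_JV_{j-1}(J)-\min\{\theta_j(I),\beta_j\}.\label{eq:V2}
\end{align}
Also $\theta_j(I)\le P_j|I|$. If $j<\ell$, then $\theta_j(J)\le\theta_j(I)$
for every child $J$.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{apx:clock}.
\end{IEEEproof}

When $a(t)<\ell$, let $\theta_{j,\ell}(t)$ be the clock $\theta_j$ of the
current $\ell$-gap, computed from the workload cut off at time $t$. By
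induction in \eqref{eq:clock}, it starts from zero in each gap and is
continuous, piecewise linear and nondecreasing there.

\subsection{The Online Algorithm}

\algrule
\textbf{Algorithm CLOCK:} Server $j$ has a threshold $z_j\in(0,1]$. In the
deterministic version, $z_j=1$. In the randomized version, the $z_j$ are
independent with density $e^z/(e-1)$.

At time $t$ the servers decide in the order $N,\dots,1$. Let $\ell_j(t)$ be
$j$ plus the number of running servers with index above $j$.
\begin{itemize}
\item If $a(t)\ge\ell_j(t)$, then server $j$ is \emph{needed} and is on.
\item Otherwise it is off if $\theta_{j,\ell_j(t)}(t)\ge z_j\beta_j$, and
keeps its previous state if not.
\end{itemize}
To initialize, simulate this rule on zero load during $[-2\Delta,0)$,
starting with all servers on.
\algrule

The thresholds are those of classical ski rental~\cite{k88,k94}.

\begin{thm}\label{thm:zero}
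For every ordered fleet with equal capacities, the deterministic version of
\textbf{CLOCK} is $2$-competitive and the randomized version is
$e/(e-1)$-competitive. For every such fleet, these ratios are optimal among
deterministic and randomized algorithms, respectively, with window zero.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{apx:zero}.
\end{IEEEproof}

\subsection{Comparison with Earlier Algorithms}

The algorithms of~\cite{aq21a} have ratios $2d$ and $de/(e-1)$. They assume
that no type is dominated by another, which is the opposite extreme from an
ordered fleet. The algorithm of~\cite[Corollary~9]{aq21b} allows dominated
types and has ratio $2d$. Like these algorithms and that of~\cite{lin},
\textbf{CLOCK} is guided by offline optima for the workload seen so far. The
analysis in~\cite{aq21b} charges each type to the entire optimum. Our clocks
split the optimum exactly into one share per server, which removes the factor
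$d$ for ordered fleets. Unlike the algorithms of~\cite{lu}, \textbf{CLOCK}
may move load from one server to another.

\section{Concluding Remarks}\label{sec:end}

With fixed powers, continuous time and freely movable load, the critical
window of Lu and Chen exists exactly for ordered fleets whose wear cost is a
Lipschitz function of power. Its length is the Lipschitz constant, with the
origin included. Every other fleet keeps gaining from longer forecasts.

We have not found the exact ratio at intermediate windows. For ordered fleets
with equal capacities and $W<\infty$, our deterministic bound at window
$\alpha W$ is $\min\{2,1/\alpha\}$. It agrees with the ratio $2-\alpha$
of~\cite{lu} at $\alpha=0$, and to first order at $\alpha=1$. Whether
$2-\alpha$ and $e/(e-1+\alpha)$ are achievable for all these fleets remains
open. So does Theorem~\ref{thm:zero} for unequal capacities.

\appendix

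\subsection{Proof of Lemma~\ref{lem:all}}\label{apx:all}

\begin{IEEEproof}
The two terms are the least costs with server $j$ always off and always on in
$I$. Let $A_1,\dots,A_n$ be the sets used by an optimal schedule on the
pieces of $f$, with $A_0=A_{n+1}=S_j$. Choose the schedule so that $j$ lies
in as few of these sets as possible. Suppose that $j$ lies in some but not
all of $A_1,\dots,A_n$. Reversing time preserves the cost, so we may assume
that $j\in A_r\setminus A_{r-1}$ for some $2\le r\le n$.

If $S_{j-1}\subseteq A_r$, delete $j$ from $A_r$. The schedule stays
feasible, and the power-up of $j$ is postponed or removed.

Otherwise choose $i<j$ with $i\notin A_r$. Let $r,\dots,s$ be the longest run
of indices, starting at $r$, whose sets contain $j$ and omit $i$. Then
$s\le n$. Replace $j$ by $i$ on this run. Capacity does not fall and energy
does not rise. If $i\in A_{s+1}$, the power-up of $i$ is advanced or removed,
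and that of $j$ is postponed or removed. If $i\notin A_{s+1}$, then
$j\notin A_{s+1}$, so we remove one power-up of $j$ and add at most one of
$i$. Since $\beta_i\le\beta_j$, wear does not rise.

Both cases contradict the choice of the schedule.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:long}}\label{apx:long}

\begin{IEEEproof}
We use induction on $j$. For $j=1$, the claim is that $\beta_1\le P_1|I|$,
which holds. For $j\ge2$, put $f'=f-c_{j-1}\le C_{j-2}$. Keeping server $j-1$
on gives
\[
K_{j-1}(f)\le P_{j-1}|I|+K_{j-2}(f').
\]
Since $c_j\le c_{j-1}$, monotonicity and the induction hypothesis give
\[
K_{j-1}(f-c_j)\ge K_{j-1}(f')=\beta_{j-1}+K_{j-2}(f').
\]
Subtracting and using $|I|\ge W$, we obtain
\begin{align*}
K_{j-1}(f)-K_{j-1}(f-c_j)&\le P_{j-1}|I|-\beta_{j-1}\\
&\le P_j|I|-\beta_j .
\end{align*}
So the first term in Lemma~\ref{lem:all} is the minimum.
\end{IEEEproof}

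\subsection{Proof of Theorem~\ref{thm:gap}}\label{apx:gap}

\begin{IEEEproof}
When a gap starts, a window of length $W$ shows whether it is long, and shows
all of it if it is short. So \textbf{GAP} is online.

Pad $a$ with zero load for time $W$ at both ends. Regard the whole padded
horizon as a long $(N+1)$-gap. On a long $(j+1)$-gap $I$, \textbf{GAP} uses
only $S_j$. We claim that its cost there, with the boundary conditions of
$K_j$, is at most $K_j(a|_I)$. This is trivial for $j=0$. For $j\ge1$, the
algorithm runs $S_j$ outside the $j$-gaps and is optimal on the short ones.
On a long $j$-gap $J$, it pays at most $\beta_j+K_{j-1}(a|_J)$ by induction,
and this equals $K_j(a|_J)$ by Lemma~\ref{lem:long}. The claim follows from
\eqref{eq:split}. All servers are off during the padding, so the case $j=N$
and \eqref{eq:pad} prove optimality.

The fleet with wear costs $\alpha\beta_i$ is ordered, and its value of
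\eqref{eq:W} is $\alpha W$. The true cost of a schedule is at most $1/\alpha$
times its scaled cost, and the scaled optimum is at most $\OPT(a)$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:couple}}\label{apx:couple}

\begin{IEEEproof}
By continuity of \eqref{eq:discrete}, it suffices to treat workloads whose
pieces have positive durations. Put $v_0=\bar u$ and $v_1=\bar u'$. For a
prefix $x$, let
\[
Y(x)=\OPT(xMv_1)-\OPT(xMv_0).
\]
Reversal shows that $Y(u)-Y(u')=X$. The values $Y(u\,(0,s))$ and
$Y(u'\,(0,s))$ are continuous in $s\in[0,\Delta]$. By \eqref{eq:add} they
coincide at $s=\Delta$. Together they therefore cover a closed interval of
length $X$.

Let $H_i(S)$ be the least cost of serving $Mv_i$ when the set $S$ is
initially on. The difference $H_1(S)-H_0(S)$ takes at most $2^N$ values. Put
$\delta=X/2^{N+1}$. The open intervals of radius $\delta$ around these values
cannot cover a closed interval of length $X$. So one of the prefixes above,
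say $x$, satisfies
\begin{equation}\label{eq:far}
|H_1(S)-H_0(S)-Y(x)|\ge\delta\quad\text{for all }S.
\end{equation}

Present $n$ rounds of the form $(0,\Delta)\,xMv_i$, choosing $i\in\{0,1\}$
uniformly and independently in each round. Fix the algorithm's random bits
and the earlier rounds. Let $G$ be its cost in the current round before $M$
starts, and let $S$ be its set just before $M$. Neither depends on $i$,
because $M$ has length at least $w$. The round costs at least $G+H_i(S)$.

Any server that is on at the end of the initial piece $(0,\Delta)$ has
already cost at least its wear cost in this round. Hence
\[
r_i=G+H_i(S)-\OPT(xMv_i)\ge0 .
\]
By \eqref{eq:far}, $r_0+r_1\ge|r_1-r_0|\ge\delta$. The optimum is additive
over rounds by \eqref{eq:add}. So the algorithm's expected cost exceeds the
expected optimum by at least $n\delta/2$. The optimum is at most
$n[\beta(\NN)+P(\NN)(L+\Delta)]$. Letting $n\to\infty$ removes any additive
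constant.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:ordered}}\label{apx:ordered}

\begin{IEEEproof}
The set $S_{j-1}$ covers $\ell$. Every cover of $\ell$ has at least $j-1$
servers, and every cover of $C_j$ has at least $j$. With $E=D\,P(S_{j-1})$,
this gives
\[
\OPT(M)\le E+\beta(S_{j-1}),\quad \OPT(Mu')\ge E+\beta(S_j).
\]
To serve $u'Mu'$, use $S_j$ at both spikes. Between them use
$S_j\setminus\{j-1\}$, which is $S_1$ if $j=1$. The cost is
\[
E+D(P_j-P_{j-1})+\beta(S_j)+\beta_{j-1}.
\]
Substitute these three bounds in the definition of $X$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:phi}}\label{apx:phi}

Let a schedule use the sets $B_0,A_1,B_1,\dots,A_n,B_n$ on a pulse train.
Enlarging the set at a spike by the sets on the neighboring pieces does not
increase the cost. Here and in Appendix~\ref{apx:unordered} we assume that
this has been done. The cost after the first spike is then
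\begin{equation}\label{eq:train}
\sum_{r=1}^nq_{D_r}(A_r)+\sum_{r=1}^n\bigl[\beta(B_r)-\phi(A_r)\bigr],
\end{equation}
and every bracket is nonnegative.

\begin{IEEEproof}
Let $A$ and $A'$ be $D$-best, and let $M_n$ be the pulse train with $n$
periods of length $D$. Alternating $A$, or $A'$, with a completion gives
\begin{align*}
\OPT(M_n)&\le nq_D+\phi(A),\\
\OPT(\spike{C}M_n\spike{C})&\le nq_D+2\beta(\NN)-\phi(A').
\end{align*}
By reversal and \eqref{eq:train},
$\OPT(M_n\spike{C})\ge nq_D+\beta(\NN)$. With $u$ empty and $u'=\spike{C}$,
the coupling is thus at least $\phi(A')-\phi(A)$ for every $n$. As the fleet
does not have long memory, all $D$-best sets have the same value of $\phi$.

The function $D\mapsto q_D$ is the minimum of finitely many affine functions.
At a breakpoint, the sets that are best on either side are still best. So the
common value of $\phi$ does not depend on $D>0$.

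For small $D$, the $D$-best sets are the lean covers of $h$, since
$\phi(A)=\beta(A)$ exactly when $A$ covers $h$. The common value is therefore
the wear cost of every lean cover of $h$. In particular it does not depend on
$\ell$. For $\ell=0$ and large $D$, the only $D$-best set is $\emptyset$, and
$\phi(\emptyset)=b(h)$.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:unordered}}\label{apx:unordered}

\begin{IEEEproof}
Suppose that the fleet does not have long memory. We show that it is ordered.
Number the servers by nondecreasing power, breaking ties by nonincreasing
capacity, and define $S_i$ and $C_i$ as before. Let $h_i$ be the smallest
number of the form $c(A)$ that exceeds $C_{i-1}$. Let $k$ be the largest
index such that $S_i$ is a lean cover of $h_i$ for all $i\le k$. Clearly
$k\ge1$.

For $i\le k$ and $j>i$, the set $S_{i-1}\cup\{j\}$ covers $h_i$.
Lemma~\ref{lem:phi} gives $\beta(S_i)=b(h_i)$, so
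\begin{equation}\label{eq:sorted}
\beta_i\le\beta_j\qquad(i\le k,\ j>i).
\end{equation}
For $2\le i\le k$ we also have $c_i\le c_{i-1}$. Otherwise
$S_i\setminus\{i-1\}$ would cover $h_i$ with less power than $S_i$. So the
fleet is ordered if $k=N$. We assume $k<N$ and derive a contradiction.

\emph{Notation.} Put $\ell=C_k$ and $h=h_{k+1}$. The set $S_{k+1}$ covers $h$
but is not lean, and it has the least power among sets with more than $k$
servers. So every lean cover of $h$ has at most $k$ servers.

A set of capacity above $\ell$ is its own completion. A set of capacity
exactly $\ell$ is completed by adding one server of least wear cost outside
it. Thus all completions of a cover $A$ of $\ell$ have the same size
$\nu(A)$. Let $\Phi$ be the sum of the $k+1$ smallest wear costs. By
\eqref{eq:sorted}, $\Phi=\phi(S_k)\ge b(h)$.

Let $\gamma$ be the smallest positive difference between the wear costs of
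two sets. Choose $\lambda$ so that $\lambda$ times the smallest positive
difference between the powers of two sets is at least $\gamma$.

\emph{The staircase.} Let
\[
u=(C_1,\lambda)\cdots(C_k,\lambda),\qquad E=\lambda\sum_{i=1}^kP(S_i).
\]
For $i\le k$, the set $S_i$ is a lean cover of $C_i$, because $C_i\ge h_i$.
So every schedule spends energy at least $E$ on $u$. By
Lemma~\ref{lem:phi}, all lean covers of $\ell$, including $S_k$, have wear
cost $b(\ell)$.

Call a schedule \emph{clean} if it uses a lean cover on each step of $u$ and
each of these sets contains the previous one. A schedule that is not clean
either spends at least $\gamma$ extra energy or switches a server off. In
both cases, for every later set $B$, its energy on $u$ plus its wear cost up
to $B$ is at least
\begin{equation}\label{eq:unclean}
E+\beta(B)+\gamma .
\end{equation}

Let $A_0$ be the set on the last step of a clean schedule. The $k$ nested
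sets are distinct and nonempty, so $|A_0|\ge k$. Since $P(A_0)=P(S_k)$, it
consists of $k$ servers of smallest power. Our rule for ties gives
$c(A_0)\le C_k$, so $c(A_0)=\ell$. Since $\beta(A_0)=\beta(S_k)$, it also
consists of $k$ servers of smallest wear cost. Hence
\begin{equation}\label{eq:clean}
\phi(A_0)=\Phi,\qquad \nu(A_0)=k+1 .
\end{equation}

\emph{Case 1: $\Phi>b(h)$.} Take $u'=\spike{h}$ and $M_n=(\ell,n)$. For large
$D$, a $D$-best set is a lean cover of $\ell$, and by Lemma~\ref{lem:phi} it
has a completion of wear cost $b(h)$. Using this pair of sets gives the first
bound below, and using the sets $S_i$ gives the second:
\begin{align*}
\OPT(u'M_n\bar u')&\le np(\ell)+2b(h)-b(\ell),\\
\OPT(uM_n\bar u)&\le2E+np(\ell)+b(\ell).
\end{align*}
On the other hand,
\[
\OPT(uM_n\bar u')\ge E+np(\ell)+b(h)+\gamma .
\]
For a schedule that is not clean, this follows from \eqref{eq:unclean}. A
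clean schedule with final set $B$ pays wear cost at least
$\beta(A_0\cup B)\ge\Phi\ge b(h)+\gamma$, by \eqref{eq:clean}. So the
coupling is at least $2\gamma$ for every $n$, a contradiction.

\emph{Case 2: $\Phi=b(h)$.} Now $S_k$ minimizes $\phi-\beta$ among the lean
covers of $\ell$. It is therefore $D$-best for large $D$, and
$\nu(S_k)=k+1$. For small $D$, the $D$-best sets are the lean covers of $h$,
and these have $\nu\le k$. So there is a least $D^*>0$ at which some
$D^*$-best set has $\nu>k$. Choose $0<D'<D^*$ so close to $D^*$ that every
$D'$-best set is also $D^*$-best. All $D'$-best sets have $\nu\le k$.

We first show that some $D^*$-best set has a completion containing $S_k$.
Among the $D^*$-best sets $A$ with $\nu(A)>k$ and their completions $B$,
maximize $|B\cap S_k|$. Lemma~\ref{lem:phi} gives $\beta(B)=b(h)=\Phi$, so
$B$ consists of $k+1$ servers of smallest wear cost. Suppose
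$i\in S_k\setminus B$, and take $j\in B\setminus S_k$. Then
$\beta_j\le\beta_i$, and equality holds by \eqref{eq:sorted}. Also
$P_i\le P_j$. Finally $c_i\ge c_j$, since otherwise
$(S_k\setminus\{i\})\cup\{j\}$ would cover $h$ at wear cost
$\beta(S_k)<b(h)$. Replace $j$ by $i$ in $B$, and in $A$ if $j\in A$.
Capacities do not fall, powers do not rise, and wear costs are unchanged. We
obtain another $D^*$-best set and a completion of size $k+1$ that meets $S_k$
in more servers. This contradiction shows that $S_k\subseteq B$.

Let $M_n$ be the pulse train with $n$ periods of length $D^*$. Let $u'$ be
the pulse train with $m$ periods of length $D'$, where $m\ge1$ is so large
that $m(q_{D'}(Z)-q_{D'})\ge\gamma$ for every cover $Z$ of $\ell$ that is not
$D'$-best. Adjacent spikes are merged when trains are concatenated. Put
$Q=nq_{D^*}$ and $Q'=mq_{D'}$. Then
\begin{align*}
\OPT(uM_n\bar u)&\le2E+Q+b(h),\\
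\OPT(u'M_n\bar u')&\le2Q'+Q+b(h).
\end{align*}
For the first bound, climb through $S_1,\dots,S_k$, alternate between $B$ and
$A$, and descend again. For the second, alternate between a $D'$-best set and
a completion throughout.

It remains to prove that
\begin{equation}\label{eq:cross}
\OPT(uM_n\bar u')\ge E+Q+Q'+b(h)+\gamma .
\end{equation}
Suppose that a schedule costs less. Its cost up to and including the first
spike is at least $E+\beta(B_0)\ge E+b(h)$. The remaining cost is given by
\eqref{eq:train}, with $n+m$ periods. Each of the following must hold,
because its failure would add at least $\gamma$:
\begin{itemize}
\item the schedule is clean, and $\beta(B_0)=b(h)$;
\item $\beta(B_r)=\phi(A_r)$ for every $r\ge1$;
\item one of the last $m$ sets $A_r$ is $D'$-best.
\end{itemize}
By the first item, $B_0$ is a completion of $A_0$, so $|B_0|=k+1$ by
\eqref{eq:clean}. If $\beta(B_{r-1})=b(h)$, then $B_{r-1}$ is a completion of
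$A_r$. By the second item, so is $B_r$. Hence $B_r$ has the same wear cost
and the same size as $B_{r-1}$. By induction, $\nu(A_r)=k+1$ for every $r$,
which contradicts the third item.

This proves \eqref{eq:cross}. Again the coupling is at least $2\gamma$ for
every $n$, a contradiction.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{apx:main}

\begin{IEEEproof}
Suppose $W<\infty$. Theorem~\ref{thm:gap} gives the upper bound, and gives
$R(w)=1$ for $w\ge W$. Let $j$ attain the maximum in \eqref{eq:W}.
Proposition~\ref{prop:ordered} with $D=\alpha W$ gives coupling at least
$(1-\alpha)(\beta_j-\beta_{j-1})$. Apply Lemma~\ref{lem:couple} with $L=W$.

Suppose $W=\infty$. If the fleet is ordered, some $j$ has $P_j=P_{j-1}$ and
$\beta_j>\beta_{j-1}$, so Proposition~\ref{prop:ordered} gives long memory.
If it is not ordered, Proposition~\ref{prop:unordered} does. This proves the
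lower bound. Since $R$ is nonincreasing, in all cases $R(w)>1$ for $w<W$.

For the last upper bound, divide time into phases. Let a phase start at time
$s$. If $[s,s+w)$ contains an interval of length $\Delta$ with zero load, the
phase ends with the first such interval. Otherwise it ends at $s+w$ and is
called \emph{full}. Serve each phase optimally, as if all servers were off at
its start.

Compare with an optimal schedule that has everything off on zero-load
intervals of length at least $\Delta$. Restarting it from the empty set costs
at most $\beta(\NN)$ after a full phase, and nothing after any other phase. A
full phase contains $\lfloor w/(2\Delta)\rfloor$ disjoint intervals of length
$2\Delta$. The second half of each contains a time of positive load, so the
optimal schedule pays at least $\beta_{\min}$ in each. The bound follows.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:clock}}\label{apx:clock}

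\begin{IEEEproof}
Lemma~\ref{lem:all} and \eqref{eq:split} give
\[
V_j(I)=\max\Bigl\{P_j|I|-\beta_j+\sum_JV_{j-1}(J),\ V_{j-1}(I)\Bigr\}.
\]
So \eqref{eq:V1} and \eqref{eq:V2} hold with $\theta_j(I)$ replaced by
\[
\hat\theta_j(I)=P_j|I|+\sum_JV_{j-1}(J)-V_{j-1}(I).
\]
We have $\hat\theta_1=\theta_1$. Subtracting $\hat\theta_{j-1}(I)$ from
$\hat\theta_j(I)$ and using \eqref{eq:V1} shows that $\hat\theta$ satisfies
\eqref{eq:clock}. Hence $\hat\theta=\theta$.

Next we prove, by induction on $j$, that for $j<\ell$ and every nonempty set
$\Gamma$ of children,
\begin{equation}\label{eq:super}
\sum_{J\in\Gamma}\bigl(\theta_j(J)-\beta_{j-1}\bigr)
\le\theta_j(I)-\beta_{j-1}.
\end{equation}
A singleton $\Gamma$ gives $\theta_j(J)\le\theta_j(I)$. Taking the children
with $\theta_j(J)>\beta_j$, and using $\beta_j\ge\beta_{j-1}$, gives
\begin{equation}\label{eq:dsum}
\sum_Jd_j(J)\le d_j(I).
\end{equation}

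For $j=1$, \eqref{eq:super} holds because the children are disjoint. For
$j\ge2$, apply \eqref{eq:clock} to $J$, and use \eqref{eq:dsum} for $j-1$.
This bounds $\theta_j(J)-\beta_{j-1}$ by
\[
\min\{\theta_{j-1}(J)-\beta_{j-1},0\}+(P_j-P_{j-1})|J|+d_{j-1}(J).
\]
The first terms are nonpositive, and by induction each is at most
$\min\{\theta_{j-1}(I)-\beta_{j-1},0\}$. So is their sum over $\Gamma$.
Summing the other terms as well and comparing with \eqref{eq:clock} proves
\eqref{eq:super}.

Finally, \eqref{eq:clock} and \eqref{eq:dsum} give
$\theta_j(I)\le\theta_{j-1}(I)+(P_j-P_{j-1})|I|$. Hence
$\theta_j(I)\le P_j|I|$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:zero}}\label{apx:zero}

\begin{IEEEproof}
Pad $a$ with zero load for time $2\Delta$ at both ends, obtaining $\hat a$.
Run the rule on $\hat a$, starting with all servers on and turning all of
them on at the end. In this run we may charge $\beta_j$ when server $j$ is
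switched off. Let $R$ be $2$ or $e/(e-1)$, according to the version.

\emph{Feasibility.} We have $\ell_N=N$. Also $\ell_{j-1}=\ell_j$ if server
$j$ is on, and $\ell_{j-1}=\ell_j-1$ if it is off. It is off only if
$a<\ell_j$. So $a\le\ell_j$ for all $j\ge0$, and $\ell_0$ is the number of
running servers. It also follows that when a server is needed, all servers
with smaller index are needed. Downward induction on $j$ shows that each
server switches finitely often.

\emph{Splitting the optimum.} Let $v_{j,\ell}(t)$ be the right derivative of
$V_j$ of the elapsed part of the current $\ell$-gap. Set it to zero if
$a(t)\ge\ell$ or $j=0$. When server $j$ is not needed, let $y_j(t)\ge0$ be
the right derivative of $\min\{\theta_{j,\ell},\beta_j\}$ at $t$, with $\ell$
fixed at $\ell_j(t)$.

If server $j$ is off, \eqref{eq:V2} gives
\[
v_{j,\ell_j}=v_{j-1,\ell_{j-1}}+P_j-y_j .
\]
If it is on, then $v_{j,\ell_j}=v_{j-1,\ell_{j-1}}$. Indeed, either it is
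needed and both sides vanish, or its clock is below $\beta_j$ and
\eqref{eq:V1} applies. By \eqref{eq:split},
$K_N(\hat a)=\int(P(\NN)-v_{N,N})\,dt$. Summing over $j$ yields
\begin{equation}\label{eq:share}
K_N(\hat a)=\sum_{j=1}^N\Bigl[\int_{j\text{ on}}P_j\,dt
+\int_{j\text{ off}}y_j\,dt\Bigr].
\end{equation}
Call the $j$th bracket the \emph{share} of server $j$. We show that its
expected cost is at most $R$ times its expected share.

\emph{One server.} Condition on $z_{j+1},\dots,z_N$. This determines
$\ell_j(\cdot)$. While server $j$ is needed, its cost equals its share.
Consider a maximal interval $[s,s')$ in which it is not needed, and put
$\theta(t)=\theta_{j,\ell_j(t)}(t)$.

No server with larger index is needed in this interval, so none is turned on.
Hence $\ell_j$ does not increase, even at $s$. Just before $s$ we had
$a=\ell_j$, unless $s$ is the start of the run. The current $\ell_j(t)$-gap
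therefore began no earlier than $s$, and Lemma~\ref{lem:clock} gives
\begin{equation}\label{eq:slow}
\theta(t)\le P_j(t-s).
\end{equation}
When $\ell_j$ decreases, the clock passes to a descendant gap. By the same
lemma, $\theta$ has no upward jumps.

The server is switched off at most once in $[s,s')$. If $z_j=1$ and this
happens, then by \eqref{eq:slow} it has first spent energy at least
$\beta_j$. Its cost is thus at most twice its share.

For the randomized version, put $\mu=\min\{1,\sup\theta/\beta_j\}$ and write
$z=z_j$. If $z<\mu$, the server is switched off when $\theta=z\beta_j$, after
spending energy at least $z\beta_j$. Its share then grows by at least
$(\mu-z)\beta_j$, since $\theta$ has no upward jumps. So $R$ times its share,
minus its cost, is at least
\[
\bigl[(R-1)z+R(\mu-z)-1\bigr]\beta_j=(R\mu-z-1)\beta_j .
\]
If $z>\mu$, the server stays on and spends at least $\mu\beta_j$ by
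\eqref{eq:slow}. The same difference is then at least $(R\mu-\mu)\beta_j$.
Its expectation, divided by $\beta_j$, is at least
\[
R\mu-\frac{\int_0^\mu(z+1)e^z\,dz+\mu\int_\mu^1e^z\,dz}{e-1}
=R\mu-\frac{\mu e}{e-1}=0 .
\]

\emph{Removing the padding.} By \eqref{eq:pad} and \eqref{eq:share}, the
padded run has expected cost at most $R\,[\OPT(a)+\beta(\NN)]$. During the
left padding the elapsed parts of all gaps coincide, and \eqref{eq:clock}
makes $\theta_j$ equal to $P_j$ times the elapsed time. So server $j$ spends
$z_j\beta_j$ there and is off before time $0$. In both versions $z_j$ has
mean $R-1$. The right padding, including the final power-ups, costs at least
$\beta(\NN)$. Subtracting these costs leaves at most $R\cdot\OPT(a)$.

\emph{Optimality.} Restrict to loads in $\{0,1\}$. Given any algorithm, run
server $1$ alone whenever that algorithm runs some server. This is online and
costs no more. The problem thus reduces to one server. With arbitrarily short
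jobs, that is a sequence of ski-rental problems, for which no deterministic
algorithm has ratio below $2$ and no randomized algorithm has ratio below
$e/(e-1)$~\cite{k88,k94}.
\end{IEEEproof}

\end{document}
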